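\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mprob}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\bf{\LARGE{Validating a Gaussian Generator Under Wasserstein\\[4pt] Contamination Takes $p^{5/4}$ Samples}}}

\vspace*{.25in}

Claude. Autonomous unpublished manuscript

\vspace*{.2in}
\end{center}

\begin{abstract}
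Wasserstein contamination allows an adversary to move every observation, subject to a bound on the average displacement. For estimating a Gaussian mean or covariance matrix, its effect is the same as that of Huber contamination: the contamination level is added to the uncontaminated rate. We show that the two models differ for the task performed by the discriminator of a generative adversarial network, which is to decide whether the data agree with a given generator. Testing a $p$-dimensional Gaussian covariance matrix in Frobenius norm is known to take order $p$ samples without contamination and order $p^2$ samples under Huber contamination. We prove that under Wasserstein-1 contamination of any sufficiently small fixed level, the answer is $p^{5/4}$, up to logarithmic factors. We also determine the exponent for every order $q$ of the transport cost. It equals $2$ for $q<1$, jumps to $2-3q/4$ for $1\le q\le 4/3$, and equals $1$ for $q\ge 4/3$. As a consequence, the standard lower bound based on the modulus of continuity can be loose by a power of the dimension, even for well-conditioned Gaussian distributions.
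\end{abstract}

\section{Introduction}
\label{sec:intro}

A contamination model specifies how the distribution of the data may differ from the distribution of interest. In the model of \citet{Huber64}, a small fraction of the observations is arbitrary and the remainder is untouched. In the Wasserstein model, all observations may be displaced, provided that the mean displacement is at most $\epsilon$. A basic question is what each kind of robustness costs.

\citet{LiuLoh} addressed this question for the Wasserstein model using estimators based on Wasserstein generative adversarial networks (W-GANs). Their general lower bound is the maximum of the uncontaminated minimax rate and a modulus of continuity. For Gaussian location and covariance matrix estimation, they showed that this bound is attained, and they noted that the rates agree with those in Huber's model. This raises two questions. In Gaussian models, is the effect of Wasserstein contamination always captured by the modulus of continuity? If not, is it as costly as Huber contamination?

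We answer both questions in the negative, by studying the other half of a GAN. Given a generator, the discriminator must decide whether it matches the data. Suppose the data are within $W_1$-distance $\epsilon$ of some Gaussian distribution, and the generator is $\Nor(0,I_p)$. We ask how many samples are needed to distinguish a Wasserstein loss of at most $\epsilon$ from a loss of at least a large constant times $\epsilon$. The essential difficulty is to test the covariance matrix in Frobenius norm. Without contamination, this takes order $p$ samples \citep{CaiMa13}. Under Huber contamination it takes order $p^2$ samples \citep{DK21}, which is as many as are needed to learn the matrix.

Our main result is that the sample complexity under $W_1$ contamination is $p^{5/4}$, up to logarithmic factors. For a transport cost of order $q>0$ and a small fixed contamination level, it is $p^{\alpha(q)}$, where
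\begin{equation}
\label{EqnAlpha}
\alpha(q)=
\begin{cases}
2, & 0<q<1,\\
2-3q/4, & 1\le q\le 4/3,\\
1, & q\ge 4/3.
\end{cases}
\end{equation}
Thus, the order $q=1$ used by W-GANs is the smallest order for which validating a generator is easier than learning one, and $q=4/3$ is the smallest order for which robustness has no polynomial cost. These statements follow from nonasymptotic bounds on the separation rate, which match up to logarithmic factors when $1\le q\le4/3$ and $p/\epsilon^4\le n\le p^2$. The results are information-theoretic: our test does not run in polynomial time.

Section~\ref{sec:background} defines the problem and reviews earlier work. Sections~\ref{sec:upper} and~\ref{sec:lower} present the upper and lower bounds, and Section~\ref{sec:cons} derives their consequences. Section~\ref{sec:dis} lists open questions. All proofs appear in the appendices.

\textbf{Notation:} We write $\|\cdot\|_2$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_0$ for the number of nonzero entries. Matrices carry the trace inner product. For a symmetric matrix $A$, let $\|A\|_{(\ell)}$ be the Euclidean norm of its $\ell$ largest singular values, and let $d_\ell(A)$ be its Frobenius distance to the matrices of rank at most $\ell$, so that $\|A\|_F^2=\|A\|_{(\ell)}^2+d_\ell(A)^2$. The letters $c$ and $C$ denote positive universal constants which may change from line to line. We write $a\lessapprox b$ if $a\le(\log p)^Cb$.

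\section{Background}
\label{sec:background}

We begin with the testing problem and with a simple discriminator that detects low-rank discrepancies.

\subsection{Robust testing model}

For $q>0$, let $W_q(P,Q)=\inf(\E\|X-Z\|_2^q)^{1/q}$, where the infimum is over couplings of $X\sim P$ and $Z\sim Q$. We observe $n$ i.i.d.\ samples from a distribution $P$ on $\real^p$ and wish to distinguish
\begin{align*}
H_0&:\quad W_q(P,\Nor(0,I_p))\le\epsilon,\\
H_1&:\quad W_q(P,\Nor(0,\Sigma))\le\epsilon\ \text{ for some $\Sigma\succeq0$ with }\|\Sigma-I_p\|_F\ge\delta.
\end{align*}
Both hypotheses are contaminated, and the eigenvalues of $\Sigma$ are not constrained. A possibly randomized test \emph{succeeds} if its error probability is at most $1/3$ for every $P$ in either hypothesis. Let $\delta_q^*(n,p,\epsilon)$ be the infimum of the values of $\delta$ for which some test succeeds, and let $n_q^*(p,\epsilon,\delta)$ be the smallest $n$ for which some test succeeds.

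Throughout, we put $A=\Sigma-I_p$ and fix an optimal coupling
\begin{equation}
\label{EqnCoupling}
X=Z+\Delta,\qquad X\sim P,\qquad Z\sim\Nor(0,\Sigma),\qquad \E\|\Delta\|_2^q\le\epsilon^q.
\end{equation}

\subsection{Smoothing and a low-rank discriminator}

The total variation distance between $\Nor(z,I_p)$ and $\Nor(z+\Delta,I_p)$ is at most $\min\{1,\|\Delta\|_2\}$. Averaging over a coupling gives the standard inequality
\begin{equation}
\label{EqnSmooth}
\TV\big(P*\Nor(0,I_p),\,Q*\Nor(0,I_p)\big)\le W_q(P,Q)^{q\wedge1}.
\end{equation}
Adding noise therefore turns Wasserstein contamination of a Gaussian distribution into total variation contamination. This helps explain why the estimation rates in the two models agree. It also yields the following test, which is analyzed in Appendix~\ref{AppScan}.

\begin{lemma}
\label{LemScan}
For each $1\le\ell\le p$, there is a test based on $n$ samples which accepts with probability at least $0.99$ under $H_0$, and rejects with probability at least $0.99$ under~\eqref{EqnCoupling} whenever
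\[
\min\{1,\|A\|_{(\ell)}\}\ge C\Big(\epsilon^{q\wedge1}+\sqrt{p\ell/n}\Big).
\]
\end{lemma}

Taking $\ell=p$ solves our problem with order $p^2$ samples. By the lower bound of \citet{DK21}, any improvement must use more about the contamination than inequality~\eqref{EqnSmooth}.

\subsection{Related work}

Estimation under Wasserstein contamination was studied by \citet{ZJS22} and \citet{LiuLoh}. \citet{ChaoDobriban} obtained minimax results for location estimation, regression, and density estimation under general orders and norms; their rates are again the maximum of a sampling term and a contamination term. \citet{NGS24} and \citet{PittasPensia} gave efficient estimators under a combination of Wasserstein and total variation contamination. None of these papers treats covariance testing. We are not aware of earlier bounds on $n_1^*$ other than the lower bound of order $p$ and the upper bound of order $p^2$ mentioned above.

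The closest work concerns robust testing with outliers. \citet{DKS17} showed that Huber contamination makes Gaussian mean testing as hard as learning, and \citet{DK21} proved the corresponding result for covariance matrices. Our lower bound borrows from the latter paper the idea of mixing two Gaussian distributions whose covariances average to the identity, as well as the expansion of the resulting determinants. Their perturbations have spectral norm $O(p^{-1/2})$, and the $W_1$ cost of such a mixture is comparable to the separation it hides. We need perturbations of intermediate rank with large eigenvalues, for which the unconditioned second moment is infinite.

\citet{CHLLN23}, building on \citet{Narayanan22}, determined the sample complexity of mean testing with a vanishing fraction of outliers. Their bounds contain the term $d\eta^3/\delta^4$, for dimension $d$ and outlier fraction $\eta$, which appears below with $d=p^2$. We take from that paper the ideas of learning a filter from sums of points in a separate sample, and of controlling the row sums of a Gram matrix. In our setting no observation need be clean, so displacements at all scales must be controlled together. We do this with a multiplicative weights scheme in the style of \citet{LW94}. Our final statistic is a modification of the $U$-statistic analyzed by \citet{CaiMa13}.

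\section{An upper bound}
\label{sec:upper}

In this section and the next, we work in the range
\begin{equation}
\label{EqnRange}
1\le q\le\frac43,\qquad 0<\epsilon\le\epsilon_0,\qquad \frac{p}{\epsilon^4}\le n\le p^2,
\end{equation}
where $\epsilon_0$ is a sufficiently small universal constant. For fixed $\epsilon$, this covers the sample sizes between those for uncontaminated testing and for learning. Define
\begin{equation}
\label{EqnZeta}
\eta=\Big(\frac{\epsilon}{p^{1/4}}\Big)^q,\qquad
\zeta=\Big(\frac{\eta^3p^2}{n}\Big)^{1/4}=\Big(\frac{\epsilon^{3q}\,p^{2-3q/4}}{n}\Big)^{1/4}.
\end{equation}
We reserve half of the sample for Lemma~\ref{LemScan}, and divide the rest into $2m+2$ batches of size $N$, where
\[
L=\log p,\qquad m=\lceil L^2\rceil,\qquad N=\lfloor n/(4m+4)\rfloor.
\]

\subsection{Learning a filter}
\label{SecFilter}

Let $\ball=\{x:\|x\|_2\le3\sqrt p\}$ and $\tau=L^2\sqrt p$. We say that $x$ and $y$ \emph{collide}, and write $x\bowtie y$, if $|\ip xy|>\tau$. Define features, kernels, and truncated kernels by
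\[
\phi_1(x)=x,\quad \phi_2(x)=xx^T-I_p,\qquad K_j(x,y)=\ip{\phi_j(x)}{\phi_j(y)},\qquad k_j(x,y)=K_j(x,y)\ind\{|\ip xy|\le\tau\}.
\]
On the two feature spaces, $\|\cdot\|$ denotes the Euclidean and Frobenius norm, respectively.

One run of the filter uses two batches, $Y_1,\dots,Y_N$ and $Y_1',\dots,Y_N'$. The first determines a finite indexed family $\mathcal D$ of sets, which we call discriminators, each with an initial score $\pi_1(D)$.
\begin{itemize}
\item For $j\in\{1,2\}$ and $\sigma\in\{-1,0,1\}^N$, put $v=\sum_i\sigma_i\phi_j(Y_i)$ and
\[
D_{j,\sigma}=\{x:|\ip{\phi_j(x)}{v}|>L^3\|v\|\},\qquad \pi_1(D_{j,\sigma})=\tfrac19(2N)^{-\|\sigma\|_0}.
\]
\item Let $\mathcal V$ be a $\frac1{3\sqrt p}$-net in spectral norm of $\{V\in\real^{m\times p}:\|V\|_2\le1\}$, with $|\mathcal V|\le(9\sqrt p)^{mp}$. For $V\in\mathcal V$, put
\[
D_V=\{x:\|Vx\|_2>3\sqrt m\},\qquad \pi_1(D_V)=1/(3|\mathcal V|).
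\]
\end{itemize}
The second batch is processed in order. At time $t=1,\dots,N$, define
\[
G_t=\Big\{x:\sum_{D\ni x}\pi_t(D)\le\frac1N\Big\},\qquad
\pi_{t+1}(D)=\begin{cases}2\pi_t(D),&\text{if }Y_t'\in G_t\cap D,\\ \pi_t(D),&\text{otherwise.}\end{cases}
\]
Finally, draw $t$ uniformly from $\{1,\dots,N\}$, and let $\widetilde G$ be the set of points of $G_t\cap\ball$ that collide with no $Y_i\in\ball$. Our filter $\widehat G$ is the intersection of the outputs of $m$ independent runs.

\subsection{The test}
\label{SecTest}

Let $X_1,\dots,X_N$ and $X_1',\dots,X_N'$ be the last two batches. For universal constants $C_0$ and $C_1$ chosen in Appendix~\ref{AppUpper}, set
\[
H_0=L^{C_0}\frac{p}{\sqrt n},\qquad H=(m^2+2)H_0,\qquad \omega=C_1\epsilon+L^{C_1}\zeta,
\]
and let $\clip$ denote projection onto $[-H,H]$. Define $\widehat h(x)=\frac1N\sum_{i}\ind\{X_i'\in\widehat G\}k_2(x,X_i')$ and
\[
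\widehat T=\frac1N\sum_{i:X_i\in\widehat G}\Big(2\clip(\widehat h(X_i))-\widehat h(X_i)\Big),\qquad
\widehat\mu=\frac1N\sum_{i:X_i\in\widehat G}\phi_2(X_i).
\]
The test accepts $H_0$ if and only if all of the following hold:
\begin{itemize}
\item[(T1)] The tests of Lemma~\ref{LemScan} with $\ell=1$ and $\ell=2m$ accept on the reserved half of the sample.
\item[(T2)] At most a $2\epsilon/L$ fraction of $X_1,\dots,X_N$ lies outside $\widehat G$.
\item[(T3)] $\widehat T\le2m\omega^2$ and $\widehat T-\|\widehat\mu\|_{(m)}^2\le5\omega^2$.
\end{itemize}
The clipping in $\widehat T$ cancels the interaction between the most severely displaced points and the rest of the sample. Subtracting $\|\widehat\mu\|_{(m)}^2$ removes a low-rank part of the bias, which would otherwise put a logarithmic factor in front of $\epsilon$.

\begin{theorem}
\label{ThmUpper}
Assume~\eqref{EqnRange}. The test above succeeds whenever $\delta\ge C\epsilon+(\log p)^C\zeta$. In particular,
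\[
\delta_1^*(n,p,\epsilon)\le C\epsilon+(\log p)^C\Big(\frac{\epsilon^3p^{5/4}}{n}\Big)^{1/4}.
\]
\end{theorem}

We prove Theorem~\ref{ThmUpper} in Appendix~\ref{AppUpper}.

\begin{remark}
The proof shows where the exponents come from. Points displaced by more than $p^{1/4}$ have mass at most $\eta$, and they cost as much as outliers in dimension $p^2$. For the remaining points, the filter ensures that large projections have fourth moment $\lessapprox p/n$. H\"older's inequality pairs this bound with the moment of order $4/3$ of the displacement, which explains the threshold $q=4/3$. The two contributions are equal at the radius $p^{1/4}$.
\end{remark}

\section{A lower bound}
\label{sec:lower}

The hard alternatives have slightly reduced variance on a random subspace. The adversary restores the variance by moving a few points a long way, mostly within that subspace. Fix an integer $r\le p/2$ and a small universal constant $c_0$. For a $p\times r$ matrix $U$ with orthonormal columns, and any $\eta\in(0,1)$, define
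\begin{equation}
\label{EqnHard}
\begin{gathered}
\lambda=\frac{c_0\sqrt p}{r},\qquad B_U=\lambda\Big(UU^T-\frac rpI_p\Big),\qquad \Sigma_U=I_p-\eta B_U,\\
P_U=(1-\eta)\,\Nor(0,\Sigma_U)+\eta\,\Nor(0,\Sigma_U+B_U).
\end{gathered}
\end{equation}

\begin{proposition}
\label{PropHard}
Suppose $1/c_0\le r\le p/2$, $\eta\le c_0$, $\eta\lambda\le c_0$, and $\eta n\le r^2$. Then:
\begin{itemize}
\item[(a)] The eigenvalues of $\Sigma_U$ lie in $[1/2,2]$, and $c_0^2p/(2r)\le\|B_U\|_F^2\le c_0^2p/r$.
\item[(b)] For $0<q\le2$, we have $W_q(P_U,\Nor(0,\Sigma_U))\le\eta^{1/q}\min\{p^{1/4},\sqrt2\|B_U\|_F\}$.
\item[(c)] If $U$ is uniformly distributed, then $\TV\big(\E_UP_U^{\otimes n},\,\Nor(0,I_p)^{\otimes n}\big)\le1/4$.
\end{itemize}
\end{proposition}

Choosing $\eta$ as in~\eqref{EqnZeta} and $r=\lceil\sqrt{\eta n}\rceil$ gives a bound that matches Theorem~\ref{ThmUpper}.

\begin{theorem}
\label{ThmLower}
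Assume~\eqref{EqnRange}. Then $\delta_q^*(n,p,\epsilon)\ge c(\epsilon\vee\zeta)$. This remains true if $H_0$ contains only $\Nor(0,I_p)$ and the eigenvalues of $\Sigma$ are restricted to $[1/2,2]$.
\end{theorem}

Both results are proved in Appendix~\ref{AppLower}.

\begin{remark}
For $q=1$ and $n$ of order $p^{5/4}$, the subspace has dimension of order $\sqrt p$, and a fraction of order $p^{-1/4}$ of the points is moved a distance of order $p^{1/4}$. Under Huber's model the distance moved is free, so the choice of rank plays no comparable role.
\end{remark}

\section{Sample complexity and consequences}
\label{sec:cons}

We now hold the contamination level fixed and let the dimension grow. The proofs for this section are in Appendix~\ref{AppCons}.

\subsection{Dependence on the order of the transport cost}

\begin{theorem}
\label{ThmPhase}
Fix $q>0$, $0<\delta\le1/2$, and $\epsilon>0$ with $\epsilon^{q\wedge1}\le c\delta$. Let $\alpha(q)$ be given by~\eqref{EqnAlpha}. There is a constant $c'>0$, depending only on $(q,\epsilon,\delta)$, such that for all sufficiently large $p$,
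\[
c'p^{\alpha(q)}\le n_q^*(p,\epsilon,\delta)\le p^{\alpha(q)}(\log p)^C.
\]
\end{theorem}

\begin{remark}
The lower bound for $q\ge4/3$ is the classical uncontaminated one, and the lower bound for $q<1$ could also be derived from the construction of \citet{DK21}. The new parts are the upper bound for all $q\ge1$ and the lower bound for $1\le q<4/3$.
\end{remark}

\subsection{Validating a Gaussian generator}

The case $q=1$ can be stated directly in terms of the population W-GAN loss, with an unknown mean.

\begin{corollary}
\label{CorGAN}
There is a universal constant $C_2$ such that the following holds for every sufficiently small fixed $\epsilon>0$. Suppose $W_1(P,\Nor(\theta,\Sigma))\le\epsilon$ for some unknown $\theta\in\real^p$ and $\Sigma\succeq0$. Up to logarithmic factors, order $p^{5/4}$ samples are necessary and sufficient to distinguish
\[
W_1(P,\Nor(0,I_p))\le\epsilon\qquad\text{from}\qquad W_1(P,\Nor(0,I_p))\ge C_2\epsilon.
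\]
\end{corollary}

\subsection{The modulus of continuity}

Theorem 3 of \citet{LiuLoh} bounds the minimax error from below by the maximum of the uncontaminated rate and the modulus of continuity. The next result shows that this bound can fail to be tight on the parameter space used in that paper.

\begin{corollary}
\label{CorModulus}
Consider estimating $F(\Sigma)=\|\Sigma-I_p\|_F$ over $\{\Sigma:\frac12I_p\preceq\Sigma\preceq2I_p\}$, under $W_1$ contamination of a small fixed level $\epsilon$, from $n=\lceil p/\epsilon^4\rceil$ samples. The uncontaminated minimax error and the modulus of continuity are both at most $C\epsilon$. However, for all large $p$, every estimator has error at least $c\,\epsilon^{7/4}p^{1/16}$ with probability at least $1/3$ in the worst case.
\end{corollary}

\section{Discussion and future work}
\label{sec:dis}

We have determined how the cost of validating a Gaussian generator scales with the dimension, for every order of Wasserstein contamination. For $1\le q<4/3$, the separation rate contains a term in which the sample size, dimension, and contamination level interact. The resulting sample complexity lies strictly between those of the uncontaminated and Huber models.

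Several questions remain. We have not optimized the logarithmic factors. We also do not determine the rate outside the range~\eqref{EqnRange}. When $n<p/\epsilon^4$, the contribution of colliding pairs in our analysis can exceed $\zeta^2$, and we do not know whether this reflects a further term in the minimax rate. Our test uses exponentially many discriminators, and we make no claim about what can be achieved in polynomial time. Finally, it would be interesting to find the corresponding exponents for non-Gaussian generators.

\newpage
\appendix

\section{Auxiliary results}

This appendix lists the known results that we use and proves Lemma~\ref{LemScan}.

\subsection{Standard facts}

See \citet{Ver18} for (F1), (F2), and the uniform deviation bound in (F3).

\begin{itemize}
\item[(F1)] A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. If $\Gamma$ is a standard Gaussian matrix with $m$ rows, then $\E\|\Gamma B\|_2\le\|B\|_F+\sqrt m\|B\|_2$. If $Z\sim\Nor(0,\Sigma)$, $\|\Sigma\|_2\le2$, and $\|B\|_F\le1$, then $\mprob(|\ip B{ZZ^T-\Sigma}|>t)\le2e^{-ct}$.
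\item[(F2)] If $S_1,\dots,S_N$ are i.i.d.\ symmetric $p\times p$ matrices with $p\ge2$, $\|S_1\|_2\le b$, and $\|\E S_1^2\|_2\le v$, then $\E\|\frac1N\sum_iS_i-\E S_1\|_2\le C(\sqrt{v\log p/N}+b\log p/N)$.
\item[(F3)] A class of sets defined by one polynomial inequality, of bounded degree in $d$ real parameters, has VC dimension at most $Cd$ \citep{GJ95}. With probability at least $0.99$, the empirical measure of $n$ samples is accurate to $C\sqrt{d/n}$ uniformly over such a class.
\item[(F4)] For $\Sigma_1,\Sigma_2\succ0$, Theorem 1.1 of \citet{DMR18} gives
\[
\TV(\Nor(0,\Sigma_1),\Nor(0,\Sigma_2))\ge\tfrac1{100}\min\{1,\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I\|_F\}.
\]
\item[(F5)] Let $M$ be the upper left $r\times r$ block of a uniformly distributed element of $SO(p)$. Haar measure satisfies a logarithmic Sobolev inequality with constant $C/p$ \citep[Theorem 5.16]{Meckes}. Hence, a 1-Lipschitz function of $M$ exceeds its mean by $t$ with probability at most $e^{-cpt^2}$, and a net argument gives $\E\|M\|_2\le C\sqrt{r/p}$. By \citet{AidaStroock}, for locally Lipschitz $F$ and $t\ge2$,
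\[
\|F(M)-\E F(M)\|_{L^t}\le C\sqrt{t/p}\;\big\|\,\|\nabla F(M)\|_F\big\|_{L^t}.
\]
\end{itemize}

\subsection{Proof of Lemma~\ref{LemScan}}
\label{AppScan}

Add independent $\Nor(0,I_p)$ noise to each observation. By~\eqref{EqnSmooth}, the resulting distribution is within total variation distance $\epsilon^{q\wedge1}$ of $\Nor(0,2I_p+A)$. Consider the sets $\{x:\sum_{i\le\ell}a_i\ip{v_i}{x}^2>a_0\}$, to which (F3) applies with $d\le3p\ell$. We reject if the empirical measure of one of these sets differs from its $\Nor(0,2I_p)$ measure by more than $\epsilon^{q\wedge1}+C\sqrt{p\ell/n}$. This has probability at most $0.01$ under $H_0$.

Now project onto the span of $\ell$ eigenvectors of $A$ whose eigenvalues are largest in absolute value. By (F4), the projections of $\Nor(0,2I_p+A)$ and $\Nor(0,2I_p)$ have total variation distance at least $\frac1{100}\min\{1,\|A\|_{(\ell)}/2\}$. This distance is attained on the set where one density exceeds the other, which belongs to our class. The second claim follows from the triangle inequality.

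\section{Proof of the upper bound}
\label{AppUpper}

We first analyze the filter, then the second moment of the filtered distribution, and finally the statistics that estimate it.

Condition~\eqref{EqnRange} forces $p\ge\epsilon_0^{-4}$, so we may assume that $p$ is large. We call a quantity \emph{negligible} if it is at most $p^Ce^{-cL^2}$. Put
\[
R_0=p^{1/4},\qquad R_1=p^{1/4}n^{1/8}\le\sqrt p,\qquad \eta_1=(\epsilon/R_1)^q=\eta n^{-q/8}.
\]
Since $n\ge p/\epsilon^4=\eta^{-4/q}\ge\eta^{-3}$ and $n\le p^2$, we have
\begin{equation}
\label{EqnScales}
\eta_1\le\eta^{3/2},\qquad \max\Big\{\frac pn,\ \eta^2,\ \frac{\eta_1p}{\sqrt n}\Big\}\le\frac{\eta^{3/2}p}{\sqrt n}=\zeta^2.
\end{equation}
Also, $\epsilon\ge p^{-1/4}$ and $p/n\ge1/p$, so negligible terms can be absorbed into any of the bounds below. Set $\beta_1=\tau$ and $\beta_2=2\tau^2$. On $\ball$ we have $|k_j|\le\beta_j$ and $\|\phi_j\|\le\beta_j$, and $\beta_j^2/N\lessapprox p^j/n$.

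\subsection{Properties of the filter}

Define the deterministic set $G=\{x:\mprob(x\in\widetilde G)\ge1/2\}\subseteq\ball$, where the probability is over one run of the filter. A \emph{weight} is a function $f$ of $(Z,\Delta)$ with $|f|\le\ind\{X\in G\}$, and its \emph{mass} is $\E|f|$. Using primes for an independent copy, we write
\[
k_j(x,f)=\E[f\,k_j(x,X)],\qquad k_j(f,g)=\E[fg'\,k_j(X,X')],
\]
and similarly for $K_j$. Note that $K_j(f,g)=\ip{\E f\phi_j(X)}{\E g\phi_j(X)}$. A symmetric matrix $B$ is \emph{flat} if $\|B\|_F\le1$ and $\|B\|_2\le m^{-1/2}$.

\begin{lemma}
\label{LemFilter}
For every distribution $P$, the following hold.
\begin{itemize}
\item[(a)] $\E P(\widehat G\setminus G)\le2^{-m}$, and $P\{y\in\ball:y\bowtie x\}\le1/N$ for all $x\in G$.
\item[(b)] If $f$ and $g$ are weights of mass at most $s\le1$, then $|k_j(f,g)|\lessapprox s^2+s^{3/2}\sqrt{p^j/n}$ for $j=1,2$.
\item[(c)] For every weight $f$, we have $\E[\ind\{X\in G\}k_2(X,f)^2]\lessapprox p^2/n$.
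\item[(d)] For every flat $B$, we have $P\{x\in G:\|Bx\|_2>24\}\lessapprox p/n$.
\item[(e)] Under $H_0$, the probability that $X\notin\widehat G$ and $\|\Delta\|_2\le L$, for a fresh draw from~\eqref{EqnCoupling}, is negligible.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Part (a).} A point outside $G$ survives $m$ independent runs with probability at most $2^{-m}$. If $x\in G$ and $\rho=P\{y\in\ball:y\bowtie x\}$, then $(1-\rho)^N\ge1/2$, so $\rho\le1/N$.

\emph{The scores.} Since $\sum_\sigma(2N)^{-\|\sigma\|_0}=(1+1/N)^N\le e$, the initial scores sum to at most 1. By the definition of $G_t$, each update adds at most $1/N$ to the total, which therefore never exceeds 2. Hence, for every $D\in\mathcal D$,
\[
\#\{t:Y_t'\in G_t\cap D\}\le\log_2(2/\pi_1(D)).
\]
Suppose $D$ is chosen using $Y_1,\dots,Y_N$ and independent randomness. Then $Y_t'$ is independent of $(G_t,D)$, and taking expectations gives
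\begin{equation}
\label{EqnRegret}
\E P(\widetilde G\cap D)\le\frac1N\,\E\log_2\frac2{\pi_1(D)}.
\end{equation}

\emph{Parts (b) and (c).} We drop the index $j$. Let $\kappa<\infty$ be the supremum of $|k(f,g)|$ over weights of mass at most $s$, and fix such a weight $f$. Replacing $f$ by $\E[f\mid X]$, we may assume that it is a function of $X$. By part (a), $K(f,f)\le\kappa+s\beta^2/N$.

Let $0<d\le sN$. Independently for each $i$, set $\sigma_i=\sign f(Y_i)$ with probability $d|f(Y_i)|/(sN)$, and $\sigma_i=0$ otherwise. Let $v=\sum_i\sigma_i\phi(Y_i)$ and $D=D_{j,\sigma}$. Then $\E\|\sigma\|_0\le d$ and
\[
\E\|v\|^2\le d\beta^2+(d/s)^2K(f,f)\le2d\beta^2+(d/s)^2\kappa.
\]
For fixed $x\in G$, the sum $\sum_i\sigma_ik(x,Y_i)$ has mean $(d/s)k(x,f)$ and variance at most $d\beta^2$. By the inequalities of Chebyshev and Markov, with probability at least $3/4$ this sum is within $3\sqrt d\beta$ of its mean and $\|v\|\le3\sqrt2(\sqrt d\beta+d\sqrt\kappa/s)$. Suppose now that
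\begin{equation}
\label{EqnLargeRow}
|k(x,f)|>8L^3\big(\sqrt\kappa+s\beta/\sqrt d\big).
\end{equation}
On the event just described, $|\sum_i\sigma_ik(x,Y_i)|>L^3\|v\|$. If also $x\in\widetilde G$, then $x$ collides with none of the selected points, so the sum equals $\ip{\phi(x)}v$ and $x\in D$. Thus $\mprob(x\in\widetilde G\cap D)\ge1/4$. Integrating over $x$ and using~\eqref{EqnRegret}, we obtain
\[
P\{x\in G:\eqref{EqnLargeRow}\text{ holds}\}\le CL(1+d)/N.
\]
For $0<t\le s\beta$, take $d=(8L^3s\beta/t)^2\ge1$. For every weight $g$ of mass at most $s$, this gives
\begin{equation}
\label{EqnTail}
\E\big[|g|\,\ind\{|k(X,f)|>8L^3\sqrt\kappa+t\}\big]\le\min\Big\{s,\ \frac{CL^7s^2\beta^2}{Nt^2}\Big\}.
\end{equation}
(If $d>sN$, the minimum equals $s$ and the bound is trivial.) The left-hand side vanishes for $t>s\beta$. Integrating over $t$ and taking the supremum over $f$ and $g$ yields
\[
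\kappa\le8L^3s\sqrt\kappa+CL^4s^{3/2}\beta/\sqrt N,
\]
which implies (b). For (c), take $j=2$, $s=1$, and $g=\ind\{X\in G\}$. Multiplying~\eqref{EqnTail} by $t$ and integrating over $0<t\le\beta_2$ bounds the second moment by $L^C(\kappa+1+\beta_2^2/N)\lessapprox p^2/n$.

\emph{Part (d).} For $V\in\mathcal V$, inequality~\eqref{EqnRegret} gives $P(G\cap D_V)\le2\E P(\widetilde G\cap D_V)\lessapprox p/n$. Since $G\subseteq\ball$, the net property implies that $P\{x\in G:\|Vx\|_2>4\sqrt m\}\lessapprox p/n$ whenever $\|V\|_2\le1$. Let $V=\Gamma B/3$, where $\Gamma$ is an $m\times p$ standard Gaussian matrix. For fixed $x$ with $\|Bx\|_2>24$, (F1) shows that with probability at least $1/2$, both $\|V\|_2\le1$ and $\|Vx\|_2\ge\sqrt m\|Bx\|_2/6>4\sqrt m$. The claim follows by Fubini's theorem.

\emph{Part (e).} Suppose $Z\sim\Nor(0,I_p)$. Fix a unit vector $y$, a symmetric matrix $v$ with $\|v\|_F=1$, and $V\in\mathcal V$. By (F1), on $\{\|\Delta\|_2\le L\}$ and outside an event of negligible probability, we have $X\in\ball$, $|\ip Xy|\le2L$, $\|VX\|_2\le2\sqrt m+L\le3\sqrt m$, and
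\[
|\ip{\phi_2(X)}v|\le|\ip{\phi_2(Z)}v|+2L\|vZ\|_2+L^2\le6L^2.
\]
Therefore, it has negligible probability that $\|\Delta\|_2\le L$ and $X$ lies in a given discriminator, or collides with a given point of $\ball$. Now use $\ind\{X\notin G_t\}\le N\sum_D\pi_t(D)\ind\{X\in D\}$ and $\sum_D\pi_t(D)\le2$, together with a union bound over the points $Y_i$ and the $m$ runs.
\end{proof}

\subsection{The filtered second moment}

In this subsection and the next, we assume that $\|\Sigma\|_2\le2$, and we fix a set $S\subseteq G$ with $P(S)\ge1-4\epsilon/L$. We split $w=\ind\{X\in S\}$ as $w_0+w_1+w_2$, according to whether $\|\Delta\|_2$ lies in $[0,R_0]$, $(R_0,R_1]$, or $(R_1,\infty)$. By Markov's inequality, $\E w_1\le\eta$ and $\E w_2\le\eta_1$. Put
\[
u=w_0+w_1,\qquad \mu=\E[u\,\phi_2(X)],\qquad a=\E w_0\ge1-5\epsilon/L.
\]
The error caused by truncating the kernel is measured by
\[
J=\E\big[uu'\,|K_2(X,X')|\,\ind\{X\bowtie X'\}\big].
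\]
Indeed, $|K_2(f,g)-k_2(f,g)|\le J$ whenever $|f|,|g|\le u$.

\begin{lemma}
\label{LemCollide}
The quantity $\E[w_0w_0'\ind\{X\bowtie X'\}]$ is negligible, and $J\lessapprox\zeta^2$.
\end{lemma}

\begin{proof}
Write $\ip X{X'}=\ip Z{X'}+\ip\Delta{Z'}+\ip\Delta{\Delta'}$. In each of the first two terms, a Gaussian vector is paired with an independent vector, whose norm is at most $3\sqrt p$ when $uu'=1$. Outside an event of negligible probability, these terms then contribute at most $\tau/2$, and a collision implies
\[
\tau<|\ip X{X'}|\le2\|\Delta\|_2\|\Delta'\|_2.
\]
Since $2R_0^2<\tau$, this proves the first claim. Next, $K_2(x,y)=\ip xy^2-\|x\|_2^2-\|y\|_2^2+p$, so for such a collision we have $|K_2(X,X')|\le2\ip X{X'}^2\le4\|\Delta\|_2^4+4\|\Delta'\|_2^4$. By Lemma~\ref{LemFilter}(a), up to a negligible term,
\[
J\le\frac8N\E[u\|\Delta\|_2^4]\le\frac{8\epsilon^qR_1^{4-q}}N=\frac{8\eta_1p\sqrt n}N.
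\]
The result follows from~\eqref{EqnScales}.
\end{proof}

\begin{lemma}
\label{LemBias}
For some $\omega_0=C\epsilon+L^C\zeta$, we have $\|\mu-aA\|_F\le\sqrt m\,\omega_0$ and $d_m(\mu-aA)\le\omega_0$.
\end{lemma}

\begin{proof}
We first show that $\ip B{\mu-aA}\le\omega_0$ for every flat $B$. Decompose
\[
\mu-aA=-\E[(1-w_0)(ZZ^T-\Sigma)]+\E[w_1\phi_2(X)]+\E[w_0(XX^T-ZZ^T)].
\]
By (F1), the first term contributes at most $CL(1-a)+1/p\le C\epsilon$. The squared Frobenius norm of the second term is at most $k_2(w_1,w_1)+J\lessapprox\zeta^2$, by Lemmas~\ref{LemFilter}(b) and~\ref{LemCollide}.

For the third term, note that $\ip B{XX^T-ZZ^T}=\ip\Delta{BX+BZ}$. Since $B$ is flat, (F1) shows that $\E(\|BZ\|_2-3)_+$ is negligible. Thus, the third term contributes at most
\begin{equation}
\label{EqnNear}
C\epsilon+\E\big[w_0\|\Delta\|_2\|BX\|_2\ind\{\|BX\|_2>24\}\big].
\end{equation}
Let $\rho(t)=\E[w_0\ind\{\|BX\|_2>t\}]$, which vanishes for $t\ge3\sqrt p$. For $\xi\sim\Nor(0,I_p)$, we have $\|Bx\|_2\le2\E|\ip{B\xi}x|$ and $\E\|B\xi\|_2\le1$. Hence
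\[
t\rho(t)\le2\sup_f\|\E[fX]\|_2=2\sup_fK_1(f,f)^{1/2},
\]
where the supremum is over weights with $|f|\le w_0\ind\{\|BX\|_2>t\}$. For these weights, $K_1(f,f)-k_1(f,f)$ is negligible by Lemma~\ref{LemCollide}. Lemma~\ref{LemFilter}(b) then gives, up to a negligible term,
\[
t^2\rho(t)^2\le L^{C'}\Big(\rho(t)^2+\rho(t)^{3/2}\sqrt{p/n}\Big)
\]
for a universal constant $C'$. When $t^2\ge2L^{C'}$, this implies
\[
\rho(t)\lessapprox\frac p{nt^4}.
\]
The same bound holds for all smaller $t\ge24$, by Lemma~\ref{LemFilter}(d). Integrating, we find that $\E[w_0\|BX\|_2^4\ind\{\|BX\|_2>24\}]\lessapprox p/n$. By H\"older's inequality, the expectation in~\eqref{EqnNear} is
\[
\lessapprox\big(\E w_0\|\Delta\|_2^{4/3}\big)^{3/4}\Big(\frac pn\Big)^{1/4}\le\big(\epsilon^qR_0^{4/3-q}\big)^{3/4}\Big(\frac pn\Big)^{1/4}=\eta^{3/4}R_0\Big(\frac pn\Big)^{1/4}=\zeta.
\]
This proves the bound for flat matrices.

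Let $Q=\mu-aA$, which we may assume is nonzero. The matrix $Q/(\sqrt m\|Q\|_F)$ is flat, which gives the first claim. Write $Q=\sum_i\lambda_iv_iv_i^T$ with $|\lambda_1|\ge|\lambda_2|\ge\cdots$, and let $Q'=\sum_{i>m}\lambda_iv_iv_i^T$. Testing against the flat matrix $m^{-1/2}\sum_{i\le m}\sign(\lambda_i)v_iv_i^T$ shows that $|\lambda_m|\le\omega_0/\sqrt m$. If $\|Q'\|_F>\omega_0$, then $Q'/\|Q'\|_F$ is flat and its inner product with $Q$ exceeds $\omega_0$, a contradiction. This gives the second claim.
\end{proof}

\subsection{Accuracy of the statistics}

\begin{lemma}
\label{LemStat}
Let $C_0$ be sufficiently large, and compute $\widehat T$ and $\widehat\mu$ with $S$ in place of $\widehat G$. With probability at least $0.99$,
\[
\max\Big\{\big|\widehat T-\|\mu\|_F^2\big|,\ \big|\|\widehat\mu\|_{(m)}^2-\|\mu\|_{(m)}^2\big|\Big\}\le\frac{\|\mu\|_F^2}m+L^C\zeta^2.
\]
\end{lemma}

\begin{proof}
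\emph{The statistic $\widehat T$.} Let $h(x)=k_2(x,w)$. We choose $C_0$ so that two properties hold. First, $|k_2(f,g)|\le H_0s$ for all weights of mass at most $s$; this is possible by Lemma~\ref{LemFilter}(b), since $n\le p^2$. Second, outside an event of negligible probability, $|\widehat h(X_i)-h(X_i)|\le H_0$ for all $X_i\in S$; this is possible by Hoeffding's inequality. Note that $H\eta_1\lessapprox\zeta^2$ by~\eqref{EqnScales}.

Let $u_i$ and $w_{2,i}$ be the weights of the $i^{\text{th}}$ observation, and define $\widehat U=\frac1N\sum_i(u_i-w_{2,i})\widehat h(X_i)$. Comparing the summands of $\widehat T$ and $\widehat U$, and using the second property, we have
\begin{equation}
\label{EqnTU}
|\widehat T-\widehat U|\le\frac2N\sum_iu_i\big(|h(X_i)|-H+H_0\big)_++\frac{2H}N\sum_iw_{2,i}.
\end{equation}
The two-sample $U$-statistic $\widehat U$ has mean $k_2(u-w_2,u+w_2)=k_2(u,u)-k_2(w_2,w_2)$. This differs from $\|\mu\|_F^2=K_2(u,u)$ by at most $J+H_0\eta_1\lessapprox\zeta^2$. By Lemma~\ref{LemFilter}(c), its variance is at most
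\[
\frac{\beta_2^2}{N^2}+\frac2N\sup_f\E[\ind\{X\in G\}k_2(X,f)^2]\lessapprox\frac{p^2}{n^2}\le\zeta^4.
\]

The second term in~\eqref{EqnTU} has mean at most $2H\eta_1$. To bound the first, let $g=u\sign(h(X))\ind\{|h(X)|>H-H_0\}$, and let $s$ be its mass. Then
\[
\E\big[u(|h(X)|-H+H_0)_+\big]=k_2(g,u)+k_2(g,w_2)-(m^2+1)H_0s.
\]
We have $k_2(g,w_2)\le H_0(s+\eta_1)$. By the Cauchy--Schwarz inequality for $K_2$,
\[
k_2(g,u)\le\|\mu\|_F\sqrt{H_0s+J}+J\le\frac{\|\mu\|_F^2}{4m^2}+m^2H_0s+(m^2+1)J.
\]
The terms involving $s$ cancel. Hence, the right-hand side of~\eqref{EqnTU} has mean at most $\|\mu\|_F^2/(2m^2)+L^C\zeta^2$. Since $m$ is large, the inequalities of Markov and Chebyshev give the required bound on $\widehat T$ with probability at least $0.995$.

\emph{The statistic $\widehat\mu$.} We claim that every nonnegative weight $f$ of mass at most $s$ satisfies
\begin{equation}
\label{EqnOp}
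\|\E[fXX^T]\|_2\lessapprox s+p/n.
\end{equation}
Fix a unit vector $v$ and $t\ge1$. Let $g=f\sign(\ip vX)\ind\{|\ip vX|>t\}$, and let $\rho\le s$ be its mass. By Lemma~\ref{LemFilter}(a) and (b),
\[
t^2\rho^2\le K_1(g,g)\le k_1(g,g)+9p\rho/N\lessapprox\rho\,(s+p/n).
\]
Thus $\rho\lessapprox(s+p/n)/t^2$, and integrating against $2t\,dt$ over $1\le t\le3\sqrt p$ proves~\eqref{EqnOp}.

Taking $f=w_2$ gives $\|\E\widehat\mu-\mu\|_2\lessapprox\eta_1+p/n$. Taking $f=w$ gives $\|\E[w\,\phi_2(X)^2]\|_2\lessapprox p$, and clearly $\|w\,\phi_2(X)\|_2\le10p$. By (F2) and~\eqref{EqnScales}, we have $\|\widehat\mu-\mu\|_2\lessapprox\zeta$ with probability at least $0.995$. On this event, $|\|\widehat\mu\|_{(m)}-\|\mu\|_{(m)}|\le e_0$ for some $e_0\lessapprox\zeta$. The squares then differ by at most $2e_0\|\mu\|_F+e_0^2\le\|\mu\|_F^2/m+(m+1)e_0^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{ThmUpper}}

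Choose $C_1$ so that $\omega\ge\omega_0$ and the bound in Lemma~\ref{LemStat} is at most $\|\mu\|_F^2/m+\omega^2$. We condition on $\widehat G$ and put $S=\widehat G\cap G$. By Lemma~\ref{LemFilter}(a), outside an event of negligible probability, $P(\widehat G\setminus G)\le\epsilon/L$ and no point of the last two batches lies in $\widehat G\setminus G$. We may therefore compute the statistics with $S$ in place of $\widehat G$. Since $N\epsilon/L$ is large, Chebyshev's inequality shows that (T2) holds with probability at least $0.99$ if $P(\widehat G^c)\le1.5\epsilon/L$, and fails with probability at least $0.99$ if $P(\widehat G^c)>3\epsilon/L$.

\emph{The null hypothesis.} Condition (T1) holds with probability at least $0.98$. By Lemma~\ref{LemFilter}(e) and Markov's inequality, $P(\widehat G^c)\le1.5\epsilon/L$ outside an event of negligible probability. Then (T2) holds with probability at least $0.99$, and Lemmas~\ref{LemBias} and~\ref{LemStat} apply with $A=0$. We obtain $\|\mu\|_F^2\le m\omega^2$ and $d_m(\mu)\le\omega$, so with probability at least $0.99$, both errors in Lemma~\ref{LemStat} are at most $2\omega^2$. Consequently, $\widehat T\le(m+2)\omega^2$ and $\widehat T-\|\widehat\mu\|_{(m)}^2\le5\omega^2$, which gives (T3). The test thus accepts with probability at least $0.95$.

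\emph{The alternative hypothesis.} By Lemma~\ref{LemScan} with $\ell=1$, condition (T1) fails with probability at least $0.99$ unless $\|A\|_2\le1$. We may therefore assume this bound, so that $\|\Sigma\|_2\le2$. We may also assume that
\begin{equation}
\label{EqnLowRank}
\|A\|_{(2m)}\le C\big(\epsilon+m\sqrt{p/n}\big).
\end{equation}
Indeed, if $mp/n$ is below a small constant, this follows from Lemma~\ref{LemScan} with $\ell=2m$. Otherwise, it follows from $\|A\|_{(2m)}\le\sqrt{2m}$. By (T2), we may further assume that $P(\widehat G^c)\le3\epsilon/L$, so that Lemmas~\ref{LemBias} and~\ref{LemStat} apply.

Suppose that the event in Lemma~\ref{LemStat} occurs and (T3) holds. The first inequality in (T3) gives $\|\mu\|_F^2\le3m\omega^2$, so both errors in Lemma~\ref{LemStat} are at most $4\omega^2$. The second inequality then gives $d_m(\mu)^2\le13\omega^2$. Hence
\[
a\,d_{2m}(A)\le d_m(\mu)+d_m(\mu-aA)\le5\omega.
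\]
Since $a\ge1/2$, combining this with~\eqref{EqnLowRank} and~\eqref{EqnScales} yields $\|A\|_F<C\epsilon+L^C\zeta$. For any larger separation, the test therefore rejects with probability at least $0.95$.

\section{Proofs of the lower bounds}
\label{AppLower}

In this appendix, we use the second moment method, conditioned on a likely event for the latent variables of the mixture.

\subsection{Proof of Proposition~\ref{PropHard}}

Write $\nu=r/p$ and $\Pi=UU^T$. The matrix $B=B_U$ has eigenvalue $\lambda(1-\nu)$ with multiplicity $r$, and eigenvalue $-\lambda\nu=-c_0/\sqrt p$ with multiplicity $p-r$. Thus $\|B\|_F^2=\lambda^2r(1-\nu)$, and part (a) follows.

For part (b), couple the two components of $P_U$ through a common standard Gaussian vector. If $\beta_i$ are the eigenvalues of $B$, the mean squared displacement is
\[
\sum_i\Big(\sqrt{1+(1-\eta)\beta_i}-\sqrt{1-\eta\beta_i}\Big)^2\le\sum_i\min\{|\beta_i|,2\beta_i^2\}\le\min\{\sqrt p,\ 2\|B\|_F^2\}.
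\]
Only mass $\eta$ is moved, so Jensen's inequality gives (b). We now prove (c).

\paragraph{Step 1: Conditioning.}
Let $b_i$ be i.i.d.\ Bernoulli$(\eta)$ variables and $c_i=b_i-\eta$, so that $X_i$ has covariance $I_p+c_iB$ given $b_i$. Split $c_iB=C_i^+-C_i^-$ into its positive and negative parts. With $\bar\lambda=(1-\eta)(1-\nu)\lambda$, we have
\[
(C_i^+,C_i^-)=
\begin{cases}
\big(\bar\lambda\Pi,\ (1-\eta)\lambda\nu(I_p-\Pi)\big),&b_i=1,\\
\big(\eta\lambda\nu(I_p-\Pi),\ \eta\lambda(1-\nu)\Pi\big),&b_i=0.
\end{cases}
\]
In both cases $\|C_i^-\|_2\le c_0$. We generate $X_i$ by drawing $a_i\sim\Nor(0,C_i^+)$ and then $X_i\sim\Nor(a_i,I_p-C_i^-)$. When $b_i=1$, write $a_i=\bar\lambda^{1/2}U\xi_i$ with $\xi_i\sim\Nor(0,I_r)$. Define
\[
\Omega=\Big\{\sum_ib_i\le2r^2,\quad\Big\|\sum_{i:b_i=1}\xi_i\xi_i^T\Big\|_2\le4r^2\Big\}.
\]
Since $\eta n\le r^2$, a Chernoff bound and (F1) give $\mprob(\Omega^c)\le Ce^{-cr^2}$.

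Let $\gamma=\Nor(0,I_p)^{\otimes n}$, and let $\Lambda_U$ be the density with respect to $\gamma$ of the measure $\mprob(\{(X_1,\dots,X_n)\in\cdot\,\}\cap\Omega)$. Put $\Lambda=\E_U\Lambda_U$. The total variation distance in (c) is at most
\begin{equation}
\label{EqnTVBound}
\frac12\mprob(\Omega^c)+\frac12\Big(\E_\gamma\Lambda^2-1+2\mprob(\Omega^c)\Big)^{1/2}.
\end{equation}
Moreover, $\E_\gamma\Lambda^2=\E_{U,U'}\E_\gamma[\Lambda_U\Lambda_{U'}]$, where primes denote independent copies. Let $M=U^TU'$, which has the distribution in (F5), and let $s_1,\dots,s_r$ be its singular values. Put
\[
Y=p\|M\|_F^2,\qquad Y_\infty=p\|M\|_2^2,\qquad\text{so that }\E Y=r^2.
\]

\paragraph{Step 2: Large overlaps.}
If $0\preceq C\prec I_p$ and $y\sim\Nor(0,C)$, a Gaussian integral shows that the density of $\Nor(a,I_p-C)$ with respect to $\Nor(0,I_p)$ is
\[
x\mapsto\E_y\exp\Big((a+\mathrm iy)^Tx-\tfrac12(a+\mathrm iy)^T(a+\mathrm iy)\Big).
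\]
The inner product of two such densities under $\Nor(0,I_p)$ is therefore $\E\exp((a+\mathrm iy)^T(a'+\mathrm iy'))\le\E\exp(a^Ta'-y^Ty')$. Fubini's theorem applies here because $\E e^{\|y\|_2^2/2}<\infty$. With conditionally independent $y_i\sim\Nor(0,C_i^-)$, we obtain
\begin{equation}
\label{EqnLatent}
\E_\gamma[\Lambda_U\Lambda_{U'}]\le\E\Big[\ind_\Omega\ind_{\Omega'}\prod_i\exp(a_i^Ta_i')\exp(-y_i^Ty_i')\,\Big|\,U,U'\Big].
\end{equation}
For independent centered Gaussian vectors $z,z'$ with covariances satisfying $\|C\|_2\|C'\|_2\le1/2$, we have
\begin{equation}
\label{EqnBilinear}
\E e^{\pm z^Tz'}=\det(I-CC')^{-1/2}\le e^{\tr(CC')}.
\end{equation}

Condition on $b$ and $b'$, each having at most $2r^2$ nonzero entries, and let $\mathcal I=\{i:b_i=b_i'=1\}$. We relax $\Omega$ and $\Omega'$ so that their spectral norm constraints involve only the indices in $\mathcal I$. The factors $\exp(-y_i^Ty_i')$, and the factors $\exp(a_i^Ta_i')$ with $i\notin\mathcal I$, are then independent of the constraints. Inequality~\eqref{EqnBilinear} applies to each of them, since $\|C_i^+\|_2\|C_i'^+\|_2\le(\eta\lambda)(\lambda\nu)\le c_0^2$ for $i\notin\mathcal I$. We have $C_i^++C_i^-\preceq|c_i|\lambda(\Pi+\nu I_p)$ and $\sum_i|c_ic_i'|\le\sum_ib_i+\eta n\le3r^2$. Hence, the product of these expectations is at most
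\[
\exp\Big(3r^2\lambda^2\big(\|M\|_F^2+3r^2/p\big)\Big)=\exp\big(3c_0^2(Y+3r^2)\big).
\]

For the remaining factors, the singular value decomposition of $M$ gives $\sum_{i\in\mathcal I}a_i^Ta_i'=\bar\lambda\sum_js_j\ip{g_j}{g_j'}$, where the $g_j$ and $g_j'$ are independent standard Gaussian vectors in $\real^{|\mathcal I|}$. The constraints imply that $\|g_j\|_2,\|g_j'\|_2\le2r$. If $\lambda s_j>1/2$, the $j^{\text{th}}$ term is thus at most $4r^2\lambda s_j\le8r^2\lambda^2s_j^2$. If $\lambda s_j\le1/2$, its exponential has mean at most $\exp(2r^2\lambda^2s_j^2)$, by~\eqref{EqnBilinear}. These factors contribute at most $\exp(8c_0^2Y)$ in total.

We conclude that the right-hand side of~\eqref{EqnLatent} is at most $\exp(14c_0^2Y)$ when $Y>4r^2$. By (F5), $\mprob(Y>y)\le e^{-cy}$ for $y\ge4r^2$. For small $c_0$, it follows that
\begin{equation}
\label{EqnLarge}
\E\big[\ind\{Y>4r^2\}\,\E_\gamma[\Lambda_U\Lambda_{U'}]\big]\le Ce^{-cr^2}.
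\end{equation}

\paragraph{Step 3: Small overlaps.}
Almost surely, $\real^p$ is the orthogonal sum of $r$ planes which are invariant under $\Pi$ and $\Pi'$, and a subspace on which both projections vanish. On the $j^{\text{th}}$ plane, the two ranges are lines whose angle has cosine $s_j$. With $\bar\nu=\nu(1-\nu)$, the restriction of $BB'$ to this plane has trace $\lambda^2(s_j^2-2\bar\nu)$ and determinant $\lambda^4\bar\nu^2$. Its two eigenvalues therefore have modulus at most $\lambda^2(s_j^2+2\nu)$. The other $p-2r$ eigenvalues of $BB'$ equal $\lambda^2\nu^2$.

Denote all the eigenvalues by $z_k$, and put $T_1=\sum_kz_k$, $T_2=\sum_kz_k^2$, and $T_3=\sum_k|z_k|^3$. Then
\begin{equation}
\label{EqnT12}
T_1=c_0^2\,\frac{Y-r^2}{r^2},\qquad T_2=\lambda^4\Big(\tr\big((M^TM)^2\big)-4\bar\nu\|M\|_F^2\Big)+\text{const}.
\end{equation}
When $Y\le4r^2$, we also have $\sum_k|z_k|\le13c_0^2$ and $\max_k|z_k|\le c_0^2(Y_\infty+2r)/r^2$, so
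\begin{equation}
\label{EqnT3}
T_3\le C(Y_\infty+r)^2/r^4.
\end{equation}

Suppose $I_p+C$ and $I_p+C'$ are positive definite and $CC'$ has spectral radius less than 1. The matrix
\[
(I_p+C)^{-1}+(I_p+C')^{-1}-I_p=(I_p+C)^{-1}(I_p-CC')(I_p+C')^{-1}
\]
stays nonsingular as $(C,C')$ is scaled to zero, so it is positive definite. Consequently, the densities of $\Nor(0,I_p+C)$ and $\Nor(0,I_p+C')$ with respect to $\Nor(0,I_p)$ have inner product $\det(I_p-CC')^{-1/2}$. Dropping the event $\Omega$, we obtain for $Y\le4r^2$ that
\[
\E_\gamma[\Lambda_U\Lambda_{U'}]\le\Big(\E_\kappa\det(I_p-\kappa BB')^{-1/2}\Big)^n,\qquad\kappa=c_1c_1'.
\]
Here $|\kappa|\le1$, $\E\kappa=0$, and $\E\kappa^2\le\eta^2$. The logarithm of the integrand equals $\kappa T_1/2+O(\kappa^2(|T_2|+T_3))$. Using $e^x\le1+x+x^2$ for $|x|\le1$, and $n\eta^2\le\eta r^2$, we find
\begin{equation}
\label{EqnSmall}
\ind\{Y\le4r^2\}\,\E_\gamma[\Lambda_U\Lambda_{U'}]\le e^{C\eta R},\qquad R=r^2\big(T_1^2+|T_2|+T_3\big)\ind\{Y\le4r^2\}.
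\end{equation}

\paragraph{Step 4: Moments of $R$.}
We show that $\|R\|_{L^t}\le Ct$ for all $t\ge2$. Since $R\le Cr^2$, it suffices to treat $t\le r^2$. In this range, (F5) gives
\[
\|\sqrt Y\|_{L^{2t}}\le Cr,\qquad\|Y_\infty\|_{L^{2t}}\le C(r+t),\qquad\|Y-r^2\|_{L^{2t}}\le Cr\sqrt t,
\]
where the last bound uses $\|\nabla Y\|_F=2\sqrt{pY}$. By~\eqref{EqnT12} and~\eqref{EqnT3}, the terms involving $T_1$ and $T_3$ contribute at most $Ct$ and $C(r+t)^2/r^2\le Ct$, respectively. Equation~\eqref{EqnT12} also gives $\|\nabla T_2\|_F\le C(Y_\infty+r)\sqrt{pY}/r^4$, so (F5) yields
\[
r^2\|T_2-\E T_2\|_{L^t}\le C\sqrt t\,(r+t)/r\le Ct.
\]

It remains to bound $\E T_2=\E\tr(BB'BB')$. Since $B'$ is symmetric, traceless, and orthogonally invariant,
\[
\E[B_{ij}'B_{kl}']=\frac{\|B\|_F^2}{(p-1)(p+2)}\Big(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}-\frac2p\delta_{ij}\delta_{kl}\Big).
\]
Using $\tr B=0$, we conclude that
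\[
0\le\E T_2=\frac{(1-2/p)\|B\|_F^4}{(p-1)(p+2)}\le\frac{c_0^4}{r^2}.
\]
This proves the moment bound. Expanding the exponential now gives $\E e^{C\eta R}\le1+C\eta$ for small $\eta$. Together with~\eqref{EqnLarge} and~\eqref{EqnSmall}, this shows that $\E_\gamma\Lambda^2\le1+C\eta+Ce^{-cr^2}$. As $\eta\le c_0$ and $r\ge1/c_0$, the bound~\eqref{EqnTVBound} is at most $1/4$ when $c_0$ is small enough.

\subsection{Proof of Theorem~\ref{ThmLower}}

Let $\Sigma=\operatorname{diag}((1+\epsilon)^2,1,\dots,1)$. Then $W_q(\Nor(0,I_p),\Nor(0,\Sigma))\le\epsilon$ and $\|\Sigma-I_p\|_F\ge2\epsilon$. For $\delta\le2\epsilon$, the distribution $\Nor(0,I_p)$ thus belongs to both hypotheses, so $\delta_q^*\ge2\epsilon$.

Next, take $\eta$ as in~\eqref{EqnZeta} and $r=\lceil\sqrt{\eta n}\rceil$. Since $\eta\le\epsilon_0$ and $\eta^{-3}\le n\le p^2$, we have $1/\eta\le r\le2\sqrt\eta\,p$. Also, $\eta\lambda\le c_0\sqrt{\eta p/n}\le c_0$. Proposition~\ref{PropHard} therefore applies when $\epsilon_0$ is small. It gives $W_q(P_U,\Nor(0,\Sigma_U))\le\eta^{1/q}p^{1/4}=\epsilon$ and
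\[
\|\Sigma_U-I_p\|_F=\eta\|B_U\|_F\ge c\,\eta\sqrt p\,(\eta n)^{-1/4}=c\,\zeta.
\]
By part (c), the two worst-case error probabilities of any test sum to at least $3/4$. Hence $\delta_q^*\ge c\zeta$.

\section{Proofs for Section~\ref{sec:cons}}
\label{AppCons}

In this appendix, $p$ is sufficiently large in terms of the fixed parameters.

\subsection{Proof of Theorem~\ref{ThmPhase}}

\emph{Upper bounds.} For $q<1$, apply Lemma~\ref{LemScan} with $\ell=p$. For $1\le q\le4/3$, apply Theorem~\ref{ThmUpper} with $n=\lfloor p^{\alpha(q)}(\log p)^{C'}\rfloor$. Condition~\eqref{EqnRange} holds, the term $C\epsilon$ is at most $\delta/2$, and $(\log p)^C\zeta\to0$ if $C'$ is large. For $q>4/3$, use $W_{4/3}\le W_q$.

\emph{Lower bounds.} For $1\le q<4/3$, apply Theorem~\ref{ThmLower} with $n=\lfloor c'p^{\alpha(q)}\rfloor$. Condition~\eqref{EqnRange} holds because $1<\alpha(q)<2$, and $c\zeta>\delta$ if $c'$ is small.

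For $q\ge4/3$, use the uncontaminated alternatives $\Sigma=I_p+\delta vv^T$, with $v$ uniform on $\{\pm p^{-1/2}\}^p$. The second moment of the likelihood ratio is
\[
\E\big(1-\delta^2\ip v{v'}^2\big)^{-n/2}\le\E e^{n\delta^2\ip v{v'}^2}\le(1-2n\delta^2/p)^{-1/2},
\]
which is close to 1 when $n\le cp/\delta^2$.

For $q<1$, fix $\eta\le\min\{c_0,\delta\}$ so small that $\eta^{1-q}(3\delta)^q\le\epsilon^q$. Let $r=\lfloor c_0^2\eta^2p/(2\delta^2)\rfloor$ and $n=\lfloor r^2/\eta\rfloor$, so that $n\ge c'p^2$. Since $\lambda\to0$, Proposition~\ref{PropHard} applies. Part (a) gives $\delta\le\eta\|B_U\|_F\le2\delta$, part (b) gives $W_q(P_U,\Nor(0,\Sigma_U))^q\le\eta(3\delta/\eta)^q\le\epsilon^q$, and part (c) shows that no test succeeds.

\subsection{Proof of Corollary~\ref{CorGAN}}

We have $W_1(\Nor(\theta,\Sigma),\Nor(0,I_p))\le\|\theta\|_2+\|\Sigma^{1/2}-I_p\|_F\le\|\theta\|_2+\|\Sigma-I_p\|_F$. Under the alternative, therefore, either $\|\theta\|_2>40\epsilon$ or $\|\Sigma-I_p\|_F\ge(C_2-41)\epsilon$. Under the null, we may take $(\theta,\Sigma)=(0,I_p)$. For $n\ge p/\epsilon^2$, the sample mean satisfies $\E\|\bar X-\theta\|_2\le2\epsilon$, so rejecting when $\|\bar X\|_2>20\epsilon$ handles the first case with error probability at most $0.1$. The differences $(X_{2i}-X_{2i-1})/\sqrt2$ are i.i.d.\ from a distribution within $W_1$-distance $\sqrt2\epsilon$ of $\Nor(0,\Sigma)$. For large $C_2$, Theorem~\ref{ThmPhase} handles the second case, and a majority vote over a constant number of repetitions reduces its error probability to $0.1$.

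Conversely, inequality~\eqref{EqnSmooth} and (F4) give $W_1(\Nor(0,\Sigma),\Nor(0,I_p))\ge\frac1{100}\min\{1,\|\Sigma-I_p\|_F/2\}$. With $\delta=200(C_2+1)\epsilon$, every $P$ in $H_1$ thus satisfies $W_1(P,\Nor(0,I_p))\ge C_2\epsilon$, and the lower bound in Theorem~\ref{ThmPhase} applies.

\subsection{Proof of Corollary~\ref{CorModulus}}

Without contamination, the average of $K_2(X_i,X_j)$ over $i\ne j$ is unbiased for $F(\Sigma)^2$ and has variance at most $C(p^2/n^2+F(\Sigma)^2/n)$. The square root of its positive part therefore estimates $F(\Sigma)$ to within $C\sqrt{p/n}\le C\epsilon$, with probability at least $0.99$. Next, if $\Sigma$ and $\Sigma'$ lie in the parameter space and $W_1(\Nor(0,\Sigma),\Nor(0,\Sigma'))\le\epsilon<1/100$, then~\eqref{EqnSmooth} and (F4) give $\|\Sigma-\Sigma'\|_F\le300\epsilon$. This bounds the modulus of continuity. Finally, an estimator whose error is less than $\delta/2$ with probability at least $2/3$ yields a successful test. The last claim follows from Theorem~\ref{ThmLower}, since $\zeta\ge c\,\epsilon^{7/4}p^{1/16}$ for this value of $n$.

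\end{document}
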